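# Learning to Recall in One Pass: Optimal Capacity and Optimal Sample Size in Long Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that stores facts in superposition must also learn where to look in its context. For a one-layer model with random embeddings, Vural, Bietti, Soltanolkotabi and Wu found that early gradient training trades storage capacity against sample size, at a rate that worsens with the context length $L$. They argued that this trade-off is intrinsic. We prove that online training of the same model escapes it. We train the attention and value weights simultaneously, one sample at a time, with constant hyperparameters and a normalized attention update. Consider $V$ facts, $V\,\mathrm{polylog}(V)$ trainable parameters, and any $3\le L\le V/\mathrm{polylog}(V)$. After $n\le V\log\log V$ samples the test accuracy is at least $1-e^{-n/V}-o(1)$, except at $L\,\mathrm{polylog}(V)$ times. No learner does asymptotically better, even if it is told the informative position. In the proof, single-sample gradients move the query between keys until attention saturates on the informative token, where the gradient noise vanishes.

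## 1 Introduction

A language model that recalls a fact does two things. It locates the relevant token in its context, and it maps that token to an answer stored in its weights. The second step is well understood in simple models: with random, non-orthogonal embeddings, about $V$ parameters can store $V$ associations [2, 3]. Such a memory is economical because its embeddings overlap. But the overlap also lets irrelevant tokens interfere with learning the first step.

Vural et al. [1] quantified this tension on a task in which one marked token among $L$ determines the label. They analyzed three full-batch gradient steps and obtained a condition for success in which sample size, embedding dimension and context length interact multiplicatively. For long contexts it requires far more than $V$ samples or far more than $V$ parameters. They supported it with a lower bound for methods that see the data through uniform attention, and asked for a stronger lower bound for gradient-based training. Their experiments also showed better scaling with more updates and smaller batches. This leaves a basic question open.

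> *Can gradient training reach optimal storage capacity and optimal sample size at the same time when the context is long?*

### 1.1 Our Contributions

We show that it can, for both architectures of [1] and throughout their range $L=V^c$, $0<c<1$.

- **The optimal learning curve at optimal capacity.** One pass of online training reaches accuracy $1-e^{-n/V}-o(1)$ from $n$ samples, with $V\,\mathrm{polylog}(V)$ parameters (Theorem 1). Almost every fact is learned at its first appearance. The curve is optimal among all learners, including the constant in the exponent (Theorem 3).
- **The cost of the context is additive.** Attention is inaccurate at no more than $L\,\mathrm{polylog}(V)$ times in the whole run (Theorem 2). The proof does not use a signal in the mean gradient. It shows that the gradient fluctuations search for the marked token and stop when they find it.
- **A polynomial separation.** When $d^2\ll L$, the methods covered by the lower bound of [1] need order $VL/d^2$ samples even for constant accuracy. That bound therefore does not extend to gradient-based training in general.

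### 1.2 Related Work

**Learning dynamics of attention.** The closest work is [1], whose task and architectures we use. Its few-step analysis follows [4, 5]. Retrieval of one relevant token from continuous inputs is studied in [6–9]. Truong [10] studies recovery of a signal direction by stochastic ascent on a query. Baherwani et al. [11] observe that sparse attention patterns appear abruptly and at random times, which is qualitatively consistent with our mechanism.

**Associative memories and storage capacity.** Outer-product memories, and their formation by small gradient steps, are analyzed in [2–4]. Our value matrix is a memory of this kind, and the use of high Hermite modes in the MLP comes from [2]. Recent papers determine sharp capacities for optimally trained linear memories [12] and for spectral optimizers [13]. In those two papers the memory receives the relevant token directly.

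**Gradient noise.** State-dependent noise can draw SGD toward places where the noise vanishes. This idea appears in HaoChen et al. [14] and in the stochastic collapse of Chen et al. [15]. Abbe et al. [16] show that batch size affects what specially constructed networks can learn. In single-index models, full-batch descent can instead beat one-pass SGD [17]. Here saturation of the softmax makes the noise vanish, and this yields an optimal sample size for a fixed architecture.

## 2 Problem Setting

**Notation.** We write $\Lambda=\log V$, and all limits are as $V\to\infty$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm otherwise. The symbols $\gtrsim$ and $\approx$ hide powers of $\Lambda$.

**Problem setup.** Fix a permutation $\pi$ of $[V]$. A sample has independent uniform tokens $x_1,\dots,x_L\in[V]$, a uniform informative position $\ell$, and the label $y=\pi(x_\ell)$. The model has no positional encoding, so we take $\ell=1$. Positions $2,\dots,L$ form the *background*.

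**Transformer architecture.** The embeddings $z_x$, the unembeddings $u_y$ and the trigger $z_{\rm trig}$ are independent $\mathcal N(0,I_d/d)$ vectors. Let $U=[u_1,\dots,u_V]$. For a head dimension $r\le d$, put $P=\sqrt{d/r}\,[I_r\ \ 0]$, $k_x=Pz_x$ and $t=Pz_{\rm trig}$. Given a query $q\in\mathbb R^r$ and a value matrix $A$, the model computes

$$
K_j=k_{x_j}+\mathbf 1_{j=1}\,t,\qquad
\alpha=\operatorname{softmax}\big((\langle q,K_j\rangle)_{j\le L}\big),\qquad
h=\sum_j\alpha_jz_{x_j},\qquad
\hat p=\operatorname{softmax}\big(U^\top A\,\Phi(h)\big).
$$

The *Attention-only* model has $\Phi(h)=h$. The *Attention-MLP* model has $\Phi(h)=m^{-1/2}\phi(Wh)$, where $W\in\mathbb R^{m\times d}$ is fixed with independent standard Gaussian entries. These are the models of [1], with their vector $W_{\rm KQ}z_{\rm EOS}$ equal to $P^\top q$.

**Training algorithm.** We keep the query on a sphere: $q=Rw$ with $\|w\|=1$. Start from $A_0=0$ and a uniformly random $w_0$. Let $\mathcal L_n=-\log\hat p_{y_n}$ be the loss on the $n$-th sample, evaluated at $(A_{n-1},w_{n-1})$. With $g_n=-\nabla_q\mathcal L_n$, update

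$$
A_n=A_{n-1}-\eta\nabla_A\mathcal L_n,\qquad
w_n=\frac{w_{n-1}+\kappa\,\psi(g_n)}{\|w_{n-1}+\kappa\,\psi(g_n)\|}. \tag{1}
$$

If the denominator is zero, leave $w$ unchanged. Our results hold for each of two rules.

- **(a) Normalized SGD, full head.** Here $r=d$ and $\psi(g)=g/\|g\|$, except that $\psi(g)=0$ when $\|g\|<\tau$.
- **(b) Clipped SGD, narrow head.** Here $r=\lceil\Lambda^{16}\rceil$ and $\psi(g)=g/\max\{\|g\|,\tau\}$.

The algorithm sees the data only through these gradients. We follow it for $N=\lfloor V\log\log V\rfloor$ steps.

**Network prediction.** $\mathrm{Accuracy}(n)$ is the probability, over a new sample, that the largest coordinate of $\hat p$ at $(A_n,w_n)$ is the correct label.

## 3 Main Results

### 3.1 Technical Assumptions

Throughout, $C_0\ge 90$ and $a\ge10$ are sufficiently large constants that depend only on $\phi$.

**Assumption 1.** We have $3\le L\le V/\Lambda^{C_0}$ and $d\le V/\Lambda^3$. The hyperparameters are

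$$
R=\Lambda^3\sqrt r,\qquad \kappa=r^{1/4},\qquad \eta=V^{-2a},\qquad \tau=V^{-7a}.
$$

None of them depends on $L$.

**Assumption 2 (Attention-only).** We have $d^2\ge V\Lambda^{C_0}$.

**Assumption 3 (Attention-MLP).** The activation $\phi$ is a fixed linear combination of Hermite polynomials of degrees at least $k_\star\ge1$, with $\mathbb E\,\phi(G)^2=1$ for $G\sim\mathcal N(0,1)$. Moreover,

$$
m\le V,\qquad md\ge V\Lambda^{C_0},\qquad d^{\,1+\lceil k_\star/2\rceil}\ge V\Lambda^{C_0}.
$$

For $k_\star\ge2$, the last condition is stronger than the condition $d^{1+k_\star}\gtrsim V$ of [1]. It still allows every polynomial dimension $d=V^c$ with a suitable activation, and it does not affect the parameter count $md$.

### 3.2 Learnability Statement

**Theorem 1.** *Let Assumption 1 hold, together with Assumption 2 or 3, and run (1) with rule (a) or (b). With probability $1-o(1)$,*

$$
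\mathrm{Accuracy}(n)\ \ge\ 1-e^{-n/V}-o(1)
$$

*simultaneously for all $n\le N$ outside a set of at most $L\Lambda^{84}$ times.*

The exceptional times are those of the next theorem.

**Theorem 2.** *In the setting of Theorem 1, the following holds with probability $1-o(1)$. At all but $L\Lambda^{84}$ times $n\le N$, the query $Rw_n$ gives the informative position weight at least $1-Le^{-\Lambda^2}$ on a $1-O(\Lambda^{-4})$ fraction of all sequences.*

Given a budget of $n\in[V,N]$ samples, return the iterate at a uniformly random time among the last $\lfloor V/\Lambda\rfloor$. This time is exceptional with probability $o(1)$. Hence **any budget with $n/V\to\infty$ gives accuracy $1-o(1)$**.

### 3.3 Statistical Lower Bound

**Theorem 3.** *Let $\pi$ be uniformly random. Consider any learner that receives $n$ samples and knows the embeddings and the informative positions.*

1. *Its expected accuracy is at most $1-(1-1/V)^n+1/V$.*
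2. *If its predictor depends on the samples only through a statistic $S$, its expected accuracy is at most $\big(I(\pi;S)/V+2\big)/\log V$. Here the mutual information is conditional on the embeddings.*

Part 1 matches Theorem 1. Part 2, with $S$ the trained weights, shows that constant accuracy needs $\Omega(V\log V)$ bits. So at polylogarithmic precision the parameter count in Theorem 1 is optimal up to logarithmic factors, as in [2].

## 4 Implications

### 4.1 Attention-only Model

At optimal capacity $d^2\approx V$, and for $L\ge\sqrt V$, the sufficient condition of [1, Theorem 1] is $n\gtrsim V+L^2/V^{1/4}$. This approaches $V^{7/4}$ for long contexts. Theorem 1 needs only $n/V\to\infty$. It uses each sample once, so it also needs fewer gradient evaluations.

### 4.2 Attention-MLP Model

At $md\approx V$, the sufficient condition of [1] requires $n\gtrsim L^2\sqrt{V/d}$. For this model we can also compare with a lower bound.

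Call a learner *moment-based* if it sees each sample only through its label and noisy versions of $L^{-1}\sum_jz_{x_j}$ and $L^{-1}\sum_jz_{x_j}z_{x_j}^\top$. The noise is Gaussian, with entrywise variances of order $1/(dL)$ and $1/(d^2L)$. This is the class in the lower bound of [1], whose proof shows that these observations satisfy $I(\pi;S)\le Cnd^2/L$. Theorems 1 and 3 give the following separation.

**Corollary 1.** *Let Assumptions 1 and 3 hold, and suppose $n/V\to\infty$ and $n\le VL/d^2$. Every moment-based learner has expected accuracy $o(1)$. Algorithm (1) reaches accuracy $1-o(1)$ with probability $1-o(1)$ from at most $n$ samples.*

For example, take $d=V^{1/4}$, $m\approx V^{3/4}$, $k_\star=7$ and $L=V^{0.9}$. Moment-based learners fail with $V^{1.4}$ samples, while online training succeeds with $V\log\log V$.

## 5 Proof Overview

Write $f_x=R\langle w,k_x\rangle$ for the score of token $x$, and $s=R\langle w,t\rangle$ for the bonus of the informative position.

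**The gradient of one sample.** At radius $R$, attention concentrates on a few positions. If two positions $j,j'$ dominate, the gradient is nearly parallel to $K_j-K_{j'}$. When one of them is informative, this direction has constant correlation with the trigger, however long the context is. We show that such a step occurs with probability at least $1/(L\,\mathrm{polylog}\,V)$ once $s\ge-1$, as long as the trigger has not been found.

**Why the query stays.** After such a step with the right sign, $w$ is close to $(t+k_x-k_{x'})/\sqrt3$. The informative position now wins by a wide margin unless the token $x$ occurs in the background. If it does occur and nearly ties, a second step can add another copy of $t$ and subtract $k_x$. Attention is then saturated on all but a $\mathrm{polylog}(V)/V$ fraction of sequences, so the query almost never moves. Unfavorable steps only restart the search.

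**Coupling with the value matrix.** The sign and size of each gradient depend on $A_n$, which depends on the whole past. Three facts control this dependence.

1. The query stays in a class of polylogarithmic metric entropy. Token scores look Gaussian uniformly over this class.
2. If a token is informative for the first time, its label is uniform among the unused labels. Each sign of the gradient then has constant probability, whatever $A_n$ is.
3. The last few random labels cannot cancel the earlier contents of $A_n$. So the gradients that we use exceed $\tau$.

Finally, $A_n$ is an outer-product memory. The steps with wrong attention affect only $o(V)$ tokens, and a martingale bound controls the remaining interference.

## 6 Conclusion

On this task, non-orthogonal embeddings do not force a trade-off between capacity and sample size. One pass of gradient training attains both optima for contexts up to $V/\mathrm{polylog}(V)$.

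The result is asymptotic. Its logarithmic powers are large, and we ran no experiments. It uses a large normalized attention step and says nothing about gradient flow or Adam. As in [1], it concerns argmax accuracy. The search also relies on the trigger being the only marker in the data. With irrelevant markers the query could settle on one of them, and whether labels can correct this at no cost in samples is open.

## A Preliminaries for Appendix

**Conventions.** We take $V$ large. The positive constants $c,C$ depend only on $\phi$ and $a$, and may change from line to line. For the Attention-only model, set $m=d$ and $k_\star=1$. The assumptions give $d\ge V^c$ and $r\ge\Lambda^{16}$. Define

$$
\Delta=\Lambda^2,\quad \beta=\Lambda^3,\quad B=3\beta\sqrt\Lambda,\quad
\delta=\Lambda^{-4},\quad \varepsilon=\Lambda^{18}/V,\quad D=3a\Lambda,\quad J=\lceil\Lambda^6\rceil,
$$

so that $R=\beta\sqrt r$. Let $\omega=\Lambda^{C_1}\big(m^{-1/2}+d^{-\lceil k_\star/2\rceil/2}\big)$, where $C_1$ is large enough for (E3) below. We choose $C_0$ so that

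$$
\omega\le\omega\sqrt{V/d}\le\Lambda^{-11}. \tag{2}
$$

Up to renaming labels, the run depends on $(U,\pi)$ only through $(u_{\pi(x)})_x$, whose law does not depend on $\pi$. We may therefore take $\pi$ uniform and independent of the embeddings.

Let $\mathcal F_n$ be generated by the embeddings, $W$, $w_0$ and the first $n$ labeled samples. A token is *fresh* at time $n$ if it was not informative in any of these samples. Let $F_n$ be the set of fresh tokens. Given $\mathcal F_n$, the label of a fresh token is uniform on the set $\pi(F_n)$ of unused labels.

We use two facts about a nonconstant polynomial $p$ of degree at most $b$ in Gaussian variables. The first follows from hypercontractivity [18], and the second is the Carbery–Wright inequality [19]. For $u>0$,

$$
\mathbb P\big(|p-\mathbb Ep|>u\sqrt{\operatorname{Var}p}\big)\le C_b\exp(-c_bu^{2/b}),\qquad
\mathbb P\big(|p|\le u\sqrt{\mathbb Ep^2}\big)\le Cb\,u^{1/b}. \tag{3}
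$$

### A.1 Characterization of Good Events

Write $\bar u=V^{-1}\sum_yu_y$ and $\tilde u_y=u_y-\bar u$. Let $\Phi'$ be the Jacobian of $\Phi$, and put $v_{x,x'}=\Phi'(z_x)(z_x-z_{x'})$.

**Lemma 1.** *With probability $1-o(1)$, all of the following hold.*

- **(E1)** *The Gram matrices of $\{z_x\}$ and of $\{u_y\}$ are entrywise within $\Lambda/\sqrt d$ of the identity. That of $\{k_x\}\cup\{t\}$ is entrywise within $\Lambda/\sqrt r$ of the identity. Also $\|\bar u\|\le2/\sqrt V$.*
- **(E2)** *On the convex hull of the $z_x$, we have $\|\Phi\|\le\Lambda^C$, $\|\Phi'\|\le V$ and $\|\Phi''\|\le V^2$.*
- **(E3)** *Uniformly in $x$, $\|\Phi(z_x)\|^2=1+o(1)$. If $h$ is a convex combination of the embeddings of at most $\Lambda^2$ tokens other than $x$, then $|\langle\Phi(h),\Phi(z_x)\rangle|\le\omega$.*
- **(E4)** *For all $x\ne x'$ and all $x''$, $|\langle\Phi(z_{x''}),v_{x,x'}\rangle|\ge V^{-a}$.*
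- **(E5)** *For each $n\le N$, no token is informative more than $\Lambda^2$ times up to time $n$, and $\big||F_n|-Ve^{-n/V}\big|\le V^{2/3}$. In particular, $|F_n|\ge V/(2\Lambda)$.*
- **(E6)** *For each $n\le N$ and each unit vector $v\in\mathbb R^d$, at least a tenth of the labels $y\in\pi(F_n)$ satisfy $\langle u_y,v\rangle\ge1/\sqrt d$.*

*Proof.* (E1) follows from Bernstein's inequality and a union bound. For the Attention-only model, (E2) and (E3) follow from (E1). For the MLP, the rows of $W$ satisfy $|\langle W_i,z_x\rangle|\le\Lambda$ and $\|W_i\|\le2\sqrt d$ for all $i,x$, with probability $1-o(1)$. Since $\phi$ is a polynomial, this gives (E2).

For (E3), condition on embeddings that satisfy (E1). Put $G_1=\langle W_1,h\rangle$, $G_2=\langle W_1,z_x\rangle$, $\varrho=\langle h,z_x\rangle$ and $\varrho'=\|z_x\|^2-1$. Then $|\varrho|,|\varrho'|\le\Lambda/\sqrt d$. A Gaussian change of measure gives

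$$
\mathbb E\big[\phi(G_1)e^{\theta G_2-\theta^2/2}\big]=e^{\theta^2\varrho'/2}\,\mathbb E\,\phi(G_1+\theta\varrho).
$$

Compare the coefficients of $\theta^j$. They show that $\mathbb E[\phi(G_1)\mathrm{He}_j(G_2)]$ is a combination, with bounded coefficients, of the terms $(\varrho')^i\varrho^{j-2i}$. Each term is $O((\Lambda/\sqrt d)^{\lceil j/2\rceil})$. Hence the mean of $\langle\Phi(h),\Phi(z_x)\rangle$ is at most $\omega/3$ in absolute value.

This inner product is a polynomial in $W$ with variance at most $C/m$. For large $C_1$, (3) shows that it is within $\omega/3$ of its mean except with probability $e^{-\Lambda^4}$. Take a union bound over $x$ and over a $V^{-4}$-net of the convex combinations, which has size $e^{C\Lambda^3}$. Then extend to all $h$ by (E2). The same tail bound applies to $\|\Phi(z_x)\|^2$, whose mean is $1+o(1)$.

The quantity in (E4) is a Gaussian polynomial of bounded degree with second moment at least $c/V$. For the Attention-only model this is immediate. For the MLP, condition on the embeddings. The quantity is then an average of $m$ independent copies of $\phi(G'')\phi'(G)(G-G')$, where $G,G',G''$ are the preactivations of $x,x',x''$. This polynomial is nonconstant whether or not $x''\in\{x,x'\}$. The covariance of the distinct preactivations tends uniformly to the identity, so its variance is at least $c$. For large $a$, (3) bounds each failure probability by $V^{-4}$, and there are at most $V^3$ triples.

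(E5) follows from the Chernoff and McDiarmid inequalities. For (E6), the set $\pi(F_n)$ is independent of $U$, and by (E5) it has size $M\ge d\Lambda^2/2$. Each halfspace in (E6) has probability greater than $0.15$. The Vapnik–Chervonenkis inequality bounds the failure probability at time $n$ by $\exp(Cd\Lambda-cM)=o(1/N)$. ∎

### A.2 Token Scores

Call a unit vector $w$ *admissible* if it is within $V^{-20}$ of a unit vector in

$$
\operatorname{span}\big(\{t,w_0\}\cup\{k_x:x\in S\}\big)
$$

for some set $S$ of $\lceil\Lambda^{16}\rceil$ tokens. Under rule (b), almost surely every unit vector is admissible.

For each $S$, choose a $V^{-20}$-net of the unit sphere of this span, as a function of the spanning vectors only. The union $\mathcal W$ of these nets has size at most $e^{C\Lambda^{17}}$ and is independent of $U$. Every admissible vector is within $2V^{-20}$ of $\mathcal W$.

Let $\Gamma=\mathcal N(0,\beta^2)$. It gives mass at most $V^{-4}$ to $\{|f|>B-4\Delta\}$. We also use its *flatness*: inside $[-2B,2B]$, its density changes by a factor of at most $2$ over any distance $10\Delta$.

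Call a token $x$ *neutral* for $w$ if $|\langle k_x,\,t-\langle w,t\rangle w\rangle|\le2/\sqrt r$.

**Lemma 2.** *With probability $1-o(1)$, for every $n\le N$, every admissible $w$ and every interval $I$ of length at least $1$,*

$$
\frac{\#\{x:f_x\in I\}}V\le C\,\Gamma(I)+\varepsilon,\qquad
\frac{\#\{x\in F_n:\ f_x\in I,\ x\text{ neutral}\}}V\ge c\,\frac{|F_n|}V\,\Gamma(I)-\varepsilon .
$$

*Proof.* Fix a net point $w$ attached to $S$. Condition on the tokens of all samples and on $t$, $w_0$ and $(k_x)_{x\in S}$, with $\|t\|\le2$. For $x\notin S$, the pairs $(f_x,\langle k_x,t-\langle w,t\rangle w\rangle)$ are i.i.d., and their two coordinates are independent. The first has law $\Gamma$. The second is at most $1/\sqrt r$ in absolute value with probability at least $1/3$.

A binomial variable $Y$ satisfies $\frac12\mathbb EY-u\le Y\le2\,\mathbb EY+u$ except with probability $2e^{-u/3}$. Take $u=\varepsilon V/4=\Lambda^{18}/4$. This allows a union bound over $\mathcal W$, over $n$, and over all grid intervals, meaning those whose endpoints are infinite or lie in $\frac1{10}\mathbb Z\cap[-B,B]$.

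Passing from an admissible vector to its net point changes both coordinates by $O(V^{-18})$. By flatness, we can find grid intervals $I^-\subseteq I\subseteq I^+$, with margin $1/10$ at finite endpoints, such that

$$
\Gamma(I^-)\ge c\,\Gamma(I)-V^{-4},\qquad \Gamma(I^+)\le C\,\Gamma(I)+V^{-4}.
$$

Here $I^-$ may be empty. These errors and the tokens in $S$ are absorbed into $\varepsilon$. ∎

Let $\mathcal E$ be the event that (E1)–(E4) hold and that Lemma 2 holds at $n=0$. It is $\mathcal F_0$-measurable, and we work on it from now on.

Define the level $\lambda$ by $\Gamma([\lambda,\infty))=\delta/L$. Then $\lambda/\beta\to\infty$ and $\lambda\le2\beta\sqrt\Lambda$. On $[-\lambda-3\Delta,\lambda+3\Delta]$, the density of $\Gamma$ is at least $c\delta/(L\beta)=c\Lambda^{-7}/L$. Since $\varepsilon\le\Lambda^{-9}/L$, Lemma 2 has two consequences for admissible $w$.

- **(P1)** With probability at least $1-C\delta$, all background scores are below $\lambda-\Delta$.
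- **(P2)** Let $I\subseteq[-\lambda-3\Delta,\lambda+3\Delta]$ be a unit interval. A uniform token is neutral with score in $I$ with probability at least $c\Lambda^{-7}/L$. If (E5) and Lemma 2 hold at time $n$, it has these properties and is fresh with probability at least $c\Lambda^{-8}/L$.

A position is a *leader* if its score is within $\Delta$ of the largest score. A sequence is *quiet* if all its leaders carry the same token. It is a *hit* if position 1 is its only leader, and a *miss* otherwise.

**Lemma 3.** *Let $w$ be admissible and draw a sequence.*

1. *It has more than $\Lambda^2$ leaders with probability at most $V^{-5}$.*
2. *It is quiet with probability at least $c\delta$.*
3. *If $s>2\lambda$, it is a miss with probability at most $C\delta$.*

*Proof.* (1) We may assume $L>\Lambda^2$. Choose $\lambda'$ with $\Gamma([\lambda',\infty))=\Lambda^{3/2}/L$. Some background score is at least $\lambda'$, except with probability $e^{-c\Lambda^{3/2}}$. By flatness, the number of background scores at least $\lambda'-\Delta$ is binomial with mean $O(\Lambda^{3/2})$. It exceeds $\Lambda^2-1$ with probability at most $e^{-\Lambda^2}$.

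(2) With probability at least $c\delta$, one background score is at least $\lambda$ and all the others are below $\lambda-\Delta$. The informative score is independent of these. It is within $\Delta$ of the largest of them with probability at most $C\Delta/\beta+\varepsilon=o(1)$. Otherwise there is only one leader.

(3) Use (P1) and $\mathbb P(f_{x_1}<-\lambda)\le C\delta$. ∎

### A.3 Gradients and Iterates

Let $\zeta_i=u_{y_i}-U\hat p_i$, and let $h_i$ be the attention output at step $i$. Then

$$
A_n=\eta\sum_{i\le n}\zeta_i\,\Phi(h_i)^\top,\qquad \|A_n\|\le\eta V^2,\qquad \|\zeta_i-\tilde u_{y_i}\|\le C\eta V^2. \tag{4}
$$

Indeed, $\|\zeta_i\|\le4$ and (E2) bound both $\|A_n\|$ and every logit by $\eta N\Lambda^C\le\eta V^2$.

For a sample with top position $j$, differentiation gives

$$
g=\sum_l\alpha_l\,\big\langle\zeta,\;A\,\Phi'(h)(z_{x_l}-h)\big\rangle\,(K_l-K_j). \tag{5}
$$

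We may subtract $K_j$ because the scalar coefficients sum to zero. The non-leaders contribute $O(Le^{-\Delta})$ to (5). On a quiet sample with leading token $x$, both $\|h-z_x\|$ and $\|g\|$ are $O(Le^{-\Delta})$. So **a quiet step moves $w$ by at most $e^{-\Delta/2}$** under either rule.

**Lemma 4.** *With probability $1-o(1)$, all of $w_0,\dots,w_N$ are admissible, each training sample has at most $\Lambda^2$ leaders, and*

$$
\|A_nv_{x,x'}\|\ge\eta V^{-a-1}\qquad\text{for all }x\ne x' \tag{6}
$$

*at every time $J\le n\le N$.*

*Proof.* Consider rule (a), and suppose the first $n$ samples each have at most $\Lambda^2$ leaders. By (5), each nonzero $\psi(g_i)$ is within $e^{-\Delta/2}$ of the span of $t$ and at most $\Lambda^2$ of the $k_x$. Each nonzero update multiplies the previous iterate by at most $1/(\kappa-1)\le V^{-c}$. Up to an error $V^{-21}$, the vector $w_n$ is therefore a combination of $w_0$ and a bounded number of recent update directions, with coefficients at most $2$. So it is admissible. Under rule (b), admissibility is automatic. The first two claims now follow by induction from Lemma 3(1).

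By Lemma 3(2) and a Chernoff bound, with probability $1-o(1)$ every window of $J$ consecutive steps contains at least seven quiet samples.

Fix $n\ge J$ and $v=v_{x,x'}$, and put $X=A_{n-J}v/\eta$. Let $\theta_y$ be the sum of $\langle\Phi(h_i),v\rangle$ over the steps $n-J<i\le n$ with $y_i=y$. If (6) fails for $v$, then (4) and $a\ge10$ give

$$
\Big\|X+\sum_y\theta_y\tilde u_y\Big\|\le2V^{-a-1}. \tag{7}
$$

If (7) has a solution with at most $J$ nonzero coordinates, choose one, $\theta^\circ$, in an $\mathcal F_{n-J}$-measurable way. By (E1), any $2J$ of the $\tilde u_y$ have a Gram matrix within $o(1)$ of the identity in operator norm. Hence every such solution satisfies $\|\theta-\theta^\circ\|\le8V^{-a-1}$. On the other hand, if a label $y$ occurs exactly once in the window, and does so at a quiet step, then (E4) gives $|\theta_y|\ge V^{-a}/2$. Every such label must therefore lie in the support of $\theta^\circ$.

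Call a step of the window *special* if its label lies in this support or repeats an earlier label of the window. Each label is uniform given the past, so four or more steps are special with probability at most $(2J^2/V)^4$. If at most three are special, then at most six steps have a label that is repeated or lies in the support. One of the seven quiet steps then gives a contradiction. A union bound over at most $NV^2$ choices of $(n,x,x')$ finishes the proof. ∎

Let $\sigma$ be the first time $n\ge J$ at which $w_n$ is not admissible, or at which the time-$n$ statement of (6), (E5), (E6) or Lemma 2 fails. Set $\sigma=N$ if there is no such time before $N$. This is a stopping time, and $\mathbb P(\sigma=N)=1-o(1)$.

Call a sequence a *duel*, with winner $j$ and runner-up $j'$, if:

- these two positions carry different tokens;
- the score of $j$ exceeds that of $j'$ by an amount in $[D,D+3]$;
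- every other score is at least $\Delta$ below that of $j'$.

**Lemma 5.** *Let $J\le n<\sigma$, and suppose the next sequence is a duel whose informative token is fresh. Prescribe a sign as a function of $\mathcal F_n$ and this sequence. With conditional probability at least $1/10$ over the label,*

$$
\psi(g_{n+1})=\pm\frac{K_j-K_{j'}}{\|K_j-K_{j'}\|}+O(V^{-10})
$$

*with the prescribed sign, and $\|\psi(g_{n+1})\|=1$.*

*Proof.* Let $x,x'$ be the tokens of the winner and the runner-up, and let $\gamma$ be the gap between their scores. Then $\alpha_{j'}=e^{-\gamma}(1+O(e^{-D}))$ and $\|h-z_x\|=O(e^{-D})$. The remaining positions have total weight at most $Le^{-\gamma-\Delta}$. So (4), (5) and (E2) give

$$
e^{\gamma}g_{n+1}=\langle\zeta,A_nv_{x,x'}\rangle\,(K_j-K_{j'})+O(\eta V^{4-3a}).
$$

The label is uniform on $\pi(F_n)$, and $\|U\hat p\|\le1/(2\sqrt d)$ by (E1) and (4). Apply (E6) in the direction $\pm A_nv_{x,x'}$ and use (6). With probability at least $1/10$,

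$$
\pm\langle\zeta,A_nv_{x,x'}\rangle\ge\frac{\eta V^{-a-1}}{2\sqrt d}\ge\eta V^{-a-2}.
$$

Since $\|K_j-K_{j'}\|\ge1$, the relative error is then $O(V^{6-2a})$. Also $\|g_{n+1}\|\ge cV^{-6a-2}\ge\tau$. ∎

## B Proof of Theorem 2

Call a time *searching* if the current iterate has $s\le2\lambda$. By Lemmas 3(3) and 4, it suffices to bound the number of searching times.

For a unit vector $w$, let $\mathrm{Tie}(w)$ be the set of sequences in which the positions within $2\Delta$ of the top score carry at least two different tokens. Start the iteration from $w$. As long as the samples avoid $\mathrm{Tie}(w)$, induction shows that each step is quiet and that all scores, including $s$, stay within $o(1)$ of their values under $w$.

Call $w$ *locked* if $s\ge R/4$ and $\mathbb P(\mathrm{Tie}(w))\le8\varepsilon$. Since $R/4>2\lambda+1$, no searching time can follow a locked state $w$ until a sample falls in $\mathrm{Tie}(w)$.

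We describe three moves that lead from any searching state to a locked one. All probabilities are conditional on the past, at times in $[J,\sigma)$. In each move, the denominator $\nu$ in (1) lies in $[\kappa-1,\kappa+1]$.

### B.1 Removing a Negative Trigger Score

Suppose $s<-1$. We request the following sequence.

- Two background positions carry neutral tokens $x,x'$, with scores in $[\lambda+D+1,\lambda+D+2]$ and $[\lambda,\lambda+1]$.
- The other background scores are below $\lambda-\Delta$.
- The informative token is fresh and has $f_{x_1}\le0$.

This is a duel. By (P1), (P2) and Lemma 2, it has probability at least

$$
c\,(L-1)(L-2)\,(\Lambda^{-7}/L)^2\,\Lambda^{-1}\ge c\Lambda^{-15}.
$$

Neutrality gives $R\,|\langle k_x-k_{x'},t\rangle|\le4\beta+2(D+2)\le5\beta$. In Lemma 5, request the sign that makes this inner product nonnegative. The new trigger score $s^+=(s+\kappa R\langle\psi,t\rangle)/\nu$ then satisfies

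$$
\frac{s}{\kappa-1}-V^{-7}\le s^+\le5\beta\le2\lambda .
$$

Initially $|s|\le2R=2\beta\kappa^2$, and $\kappa\ge\Lambda^4$. So at most three such moves give $-1\le s\le2\lambda$. Together they have probability at least $c\Lambda^{-45}$.

### B.2 Capturing the Trigger

Suppose $-1\le s\le2\lambda$. We request the following sequence.

- The informative token $x_*$ is fresh, and $f_{x_*}+s\in[\lambda+D+1,\lambda+D+2]$.
- One background position carries a token $x'\ne x_*$ with score in $[\lambda,\lambda+1]$.
- The other background scores are below $\lambda-\Delta$.

The unit interval required of $f_{x_*}$ lies in $[-\lambda,\lambda+D+3]$, so (P2) applies to it. This duel has probability at least

$$
\frac{c\Lambda^{-8}}L\,(L-1)\Big(\frac{c\Lambda^{-7}}L-\frac1V\Big)\ge\frac{c\Lambda^{-15}}L .
$$

Request the sign $+$. The new iterate is $w'=(t+k_{x_*}-k_{x'})/\sqrt3+o(1)$ in norm. By (E1), its scores satisfy

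$$
s'\ge R/2,\qquad f'_{x_*}\ge R/2,\qquad f'_x\le R/10\quad\text{for }x\ne x_*. \tag{8}
$$

### B.3 Locking

If $w'$ is locked, we are done. Suppose it is not. Let $I$ be the interval of radius $2\Delta$ around $f'_{x_*}-s'$.

By Lemma 2, $\mathbb P(|f'_{x_1}|>B)\le3\varepsilon$. If $|f'_{x_1}|\le B$, then by (8) a tie requires both that $x_*$ occurs in the background and that $f'_{x_1}\in I$. Hence

$$
8\varepsilon<\mathbb P(\mathrm{Tie}(w'))\le4\varepsilon+C\,\frac LV\,\Gamma(I).
$$

It follows that $\mathbb P(\mathrm{Tie}(w'))\le2C(L/V)\Gamma(I)$ and $\Gamma(I)\ge c\varepsilon V/L$. The second bound forces $I\subseteq[-B,B]$.

Wait for the first sample in $\mathrm{Tie}(w')$. We request the following of this sample.

- The token $x_*$ occurs exactly once in the background.
- The informative token $x_{**}$ is fresh, and $f'_{x_{**}}+s'-f'_{x_*}\in[D+1,D+2]$.
- The sign in Lemma 5 is $+$.

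Such a sequence lies in $\mathrm{Tie}(w')$. It is a duel for the current iterate, because the scores have moved by only $o(1)$. By flatness and Lemma 2, at each step of the wait the requested event has probability at least

$$
c\,\frac LV\Big(\frac{c\,\Gamma(I)}{\Delta\Lambda}-\varepsilon\Big)\ \ge\ c\Lambda^{-3}\,\mathbb P(\mathrm{Tie}(w')).
$$

So the wait ends with a tie of any other kind with probability at most $1-c\Lambda^{-3}$.

Let $w''$ be the iterate after the requested step, and put $\kappa'=\kappa/\|t+k_{x_{**}}-k_{x_*}\|$. Since $\kappa\Lambda/\sqrt r=o(1)$, (E1) gives, uniformly in $x$,

$$
\nu s''=s'+\kappa'R+o(R),\qquad
\nu f''_x=f'_x+\kappa'R\,\big(\mathbf 1_{x=x_{**}}-\mathbf 1_{x=x_*}\big)+o(R).
$$

We have $|f'_{x_{**}}|\le B=o(R)$. Together with (8), this shows that $\nu f''_x\le\kappa'R+o(R)$ for every token. In contrast, every token with $|f'_x|\le B$ satisfies

$$
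\nu\,(f''_x+s'')\ge\kappa'R+R/2-o(R).
$$

When such a token is informative, it leads every background position by at least $R/(3\nu)\ge\beta\kappa/4>2\Delta$. Thus $\mathbb P(\mathrm{Tie}(w''))\le3\varepsilon$. Also $s''\ge R/2$, so $w''$ is locked.

### B.4 Counting the Searching Times

Start an *attempt* at the first searching time in $[J,\sigma)$, and follow the three moves. The attempt fails as soon as a request is not met. It succeeds if it reaches a locked state, or if time $\sigma$ arrives before it fails. When an attempt ends, start the next one at the first searching time from then on, provided this is before $\sigma$.

Every searching time in $[J,\sigma)$ belongs to an attempt, and each attempt contains at most four of them. Conditionally on its past, an attempt succeeds with probability at least

$$
p=c\,\Lambda^{-45}\cdot\frac{\Lambda^{-15}}L\cdot\Lambda^{-3}=\frac{c\,\Lambda^{-63}}L .
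$$

Each success but the last is followed, before the next attempt, by a first tie for its locked state. Such a tie has conditional probability at most $8\varepsilon$ per step. Therefore

$$
p\;\mathbb E[\#\text{attempts}]\le\mathbb E[\#\text{successes}]\le1+8\varepsilon N\le\Lambda^{19}.
$$

The expected number of searching times in $[J,\sigma)$ is thus $O(L\Lambda^{82})$. By Markov's inequality, it is at most $L\Lambda^{83}$ with probability $1-o(1)$. Add the times $n<J$ and $n=N$, and recall that $\sigma=N$ with probability $1-o(1)$. This proves Theorem 2. ∎

## C Proof of Theorem 1

We now condition on $\pi$ and rename the labels so that $\pi$ is the identity.

**Few tokens are affected by misses.** At most $L\Lambda^{84}$ training samples are drawn at searching times. By Lemma 3(3), the expected number of misses drawn at admissible, non-searching iterates is at most $C\delta N$. With probability $1-o(1)$, there are therefore at most $2V/\Lambda^3$ misses in total.

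Let $\mathcal T$ be the set of tokens that are informative in some miss or are carried by a leader of some miss. By Lemma 4, $|\mathcal T|\le2(\Lambda^2+1)V/\Lambda^3=o(V)$.

**Interference is uniformly small.** Let $\xi_x(h)$ be $\langle\Phi(h),\Phi(z_x)\rangle$ clipped to $[-2\omega,2\omega]$. Define

$$
c_y(y')=\langle u_y,\tilde u_{y'}\rangle-\mathbf 1_{y'=y}\|u_y\|^2,\qquad
S_n(x,y)=\sum_{i\le n}c_y(y_i)\,\xi_x(h_i).
$$

By (E1), $|c_y(y')|\le2\Lambda/\sqrt d$. We claim that, with probability $1-o(1)$,

$$
\max_{n\le N}\ \max_{x,y}\ |S_n(x,y)|=o(1). \tag{9}
$$

Split $S_n$ into a martingale and a sum of conditional means. By Azuma's inequality and a union bound, the martingale is at most $C\Lambda^2\omega\sqrt{N/d}$ in absolute value for all $n,x,y$. This is $o(1)$ by (2).

For a query direction $w$, let $\mu_{y'}$ be the mean of $\xi_x(h)$ over sequences with informative token $y'$. Let $\bar\mu$ be the average of the $\mu_{y'}$. When the current iterate is $w$, the conditional mean of the next increment is

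$$
\frac1V\sum_{y'}c_y(y')\mu_{y'}
=\frac1V\Big\langle u_y,\sum_{y'\ne y}(\mu_{y'}-\bar\mu)\,u_{y'}\Big\rangle-\frac{\|u_y\|^2\,\bar\mu}V. \tag{10}
$$

We bound (10) on the net $\mathcal W$, under the unconditioned law of $U$. For a net point, the $\mu_{y'}$ are independent of $U$. Given them and $u_y$, the inner product in (10) is a centered Gaussian with variance at most $4\|u_y\|^2\omega^2V/d$. It exceeds $\Lambda^9$ standard deviations with probability at most $2e^{-\Lambda^{18}/2}$. A union bound over $\mathcal W$, $x$ and $y$ shows that (10) is at most $C\Lambda^9\omega\sqrt{V/d}\,/V$ in absolute value on the net.

The output $h$ is $CR$-Lipschitz in $w$. By (E2), passing from a net point to an admissible vector changes (10) by $O(V^{-17})$. All iterates are admissible by Lemma 4. So the conditional means sum to at most $C\Lambda^{10}\omega\sqrt{V/d}+o(1)$, which is $o(1)$ by (2). This proves (9).

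**Decoding.** Fix $x\notin\mathcal T$, and let $n_x$ be the number of times $x$ was informative up to time $n$. There are two kinds of training step.

- If $y_i=x$, sample $i$ is a hit. Then (E3) gives $\langle\Phi(h_i),\Phi(z_x)\rangle=1+o(1)$.
- If $y_i\ne x$, no leader of sample $i$ carries $x$. Then $h_i$ is within $O(Le^{-\Delta})$ of a convex combination of at most $\Lambda^2$ other embeddings. By (E2) and (E3), $\langle\Phi(h_i),\Phi(z_x)\rangle=\xi_x(h_i)$.

Using (4), (E5) and (9), we obtain, uniformly in $n$, $y$ and $x\notin\mathcal T$,

$$
\begin{aligned}
\eta^{-1}\langle u_y,A_n\Phi(z_x)\rangle
&=S_n(x,y)+O(\Lambda^2\omega)+n_x(1+o(1))\langle u_y,\tilde u_x\rangle+o(1)\\
&=n_x(1+o(1))\,\mathbf 1_{y=x}+o(1).
\end{aligned}
$$

So whenever $n_x\ge1$, the correct logit at $z_x$ exceeds all others by at least $\eta/2$.

On a test sequence that is a hit with informative token $x$, we have $\|h-z_x\|=O(Le^{-\Delta})$. This changes the logits by $o(\eta)$, so the prediction is correct if $x\notin\mathcal T\cup F_n$. At every non-searching time, Lemma 3(3) and (E5) give

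$$
\mathrm{Accuracy}(n)\ \ge\ 1-\frac{|F_n|}V-\frac{|\mathcal T|}V-C\delta\ =\ 1-e^{-n/V}-o(1).
$$

Appendix B bounds the number of searching times by $L\Lambda^{84}$. ∎

## D Lower Bound

*Proof of Theorem 3.* (1) The test token is fresh with probability $|F_n|/V$. In that case its label is uniform on $|F_n|$ values, given everything the learner knows. The conditional accuracy is therefore at most $1-|F_n|/V+1/V$. Now use $\mathbb E|F_n|=V(1-1/V)^n$.

(2) Let $p_x$ be the expected accuracy on sequences with informative token $x$, and let $\bar p$ be the average of the $p_x$. The rest of the test sequence is independent of $(\pi,S)$. Fano's inequality gives $H(\pi(x)\mid S)\le\log2+(1-p_x)\log V$. Summing over $x$,

$$
\log V!-I(\pi;S)=H(\pi\mid S)\le V\log2+(1-\bar p)\,V\log V .
$$

Since $\log V!\ge V\log V-V$, we get $\bar p\le\big(I(\pi;S)/V+2\big)/\log V$. ∎
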